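# The exact rate of alternating projections on random infeasible conic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study alternating projections between a closed convex cone in $\mathbf R^N$ of statistical dimension about $\delta N$ and a uniformly oriented affine subspace of codimension about $\alpha N$ that misses the origin. Here $0<\delta<\alpha<1$, and all statements hold with overwhelming probability as $N\to\infty$. Put $\theta=\arcsin\sqrt\alpha-\arcsin\sqrt\delta$. For every cone, the best constant in the global quadratic growth of the squared gap tends to $\sin^2\theta$. The local linear rate $\rho$ depends on curvature, but $1-\rho$ always lies asymptotically between $\sin^2\theta$ and $4\sin^2\theta$. We compute $\rho$ exactly whenever the derivative of the projection onto the cone has a limiting spectrum. This covers polyhedral cones, which are the slowest, circular cones, which are the fastest, and the semidefinite cone. Finally, for a random semidefinite program shifted to feasibility, the worst-case error is exactly of order $1/\sqrt k$ if $1/2<\alpha<3/4$, while convergence is linear if $\alpha>3/4$.

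**Key words:** alternating projections, displacement vector, error bounds, statistical dimension, random matrices, semidefinite program

**AMS Subject Classification:** 90C22, 65K10, 60B20, 60D05

## 1 Introduction

In this work, we examine the typical behavior of alternating projections on the conic feasibility problem
$$x\in\mathcal V\cap\mathcal K,\qquad \mathcal V=\{x:\mathcal A(x)=b\}.$$
Drusvyatskiy, Li and Wolkowicz [12] used Sturm's error bounds [20] to obtain the rate $\mathcal O(1/\sqrt k)$ for typical semidefinite problems. They treat an infeasible problem by translating $\mathcal V$ along the *displacement vector* until it touches the cone, so their bound is the same before and after this shift. Yet they report that random instances consistently converge faster before the shift. How fast, then, does the method converge on a large random infeasible instance, and how much does the shape of the cone matter?

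Suppose there are about $\alpha N$ Gaussian equations in dimension $N$, and that $\mathcal K$ has statistical dimension about $\delta N$. If $\alpha<\delta$, then $\mathcal V$ typically meets the relative interior of $\mathcal K$ [3], and linear convergence is classical [6]. We consider the infeasible range $0<\delta<\alpha<1$, as $N\to\infty$. When $\mathcal K$ is a subspace, the results of Aronszajn [5] and Wachter [23] lead to the rate $\cos^2\theta$, where
$$\theta=\arcsin\sqrt\alpha-\arcsin\sqrt\delta .$$

We show that the global error bound does not distinguish any cone from a subspace: with overwhelming probability, its best constant is $\sin^2\theta+o(1)$. The local rate $\rho$ does distinguish them, but only within the range
$$\sin^2\theta-o(1)\ \le\ 1-\rho\ \le\ \frac{(\alpha-\delta)^2}{\alpha(1-\delta)}+o(1).$$
Both ends are attained, and their ratio is less than four. When the cones have a limiting spectrum (Definition 4.1), we give a formula for the limit of $\rho$. Near the threshold $\alpha=1/2$, it shows that the method is locally four times faster on the semidefinite cone than on the orthant. After the shift, the rate $1/\sqrt k$ of [12] is exact for $1/2<\alpha<3/4$ and gives way to a linear rate for $\alpha>3/4$.

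Several earlier results are related. In fixed dimension, quadratic growth is generic in semialgebraic optimization [11], and local rates of projected gradient methods are given by spectral radii [22]. Neither fact controls the rate as $N$ grows. The benefit of infeasibility under an error bound is studied in [7], and exact sublinear rates for small semidefinite problems appear in [18]. The closest high-dimensional results [1, 19] give linear convergence of projected gradient methods down to the statistical error, which is positive for noisy data. That error is computed in [14]. Our estimates instead concern the distance to the actual limit, at all scales.

The proofs borrow three ideas. Summation over faces comes from conic integral geometry [2, 3]. Conditioning on a critical point before applying a Gaussian comparison inequality appears in [9]. The rank-one calculation in Section 4 follows the pattern of [8]. An isolated eigenvalue is also known in physics to govern relaxation in feasible perceptron problems [15].

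The paper is organized as follows. Section 2 describes a random instance as seen from its closest pair. Section 3 establishes the global error bound, and Section 4 computes the local rate. Section 5 specializes to semidefinite programs, before and after the shift.

## 2 The typical closest pair

Let $\mathbf E$ be a Euclidean space of dimension $N$, and let $P_C$ denote the projection onto a closed convex set $C$. Let $\mathcal K\subset\mathbf E$ be a closed convex cone with polar $\mathcal K^\circ$. Recall that $y=P_{\mathcal K}y+P_{\mathcal K^\circ}y$ is the unique decomposition of $y$ into orthogonal elements of $\mathcal K$ and $\mathcal K^\circ$. The *statistical dimension* of $\mathcal K$ is $\delta(\mathcal K)=\mathbb E|P_{\mathcal K}g|^2$, where $g$ is standard Gaussian.

**Standing assumptions.** The map $\mathcal A\colon\mathbf E\to\mathbf R^m$ has independent standard Gaussian entries in an orthonormal basis, and $b\neq0$ is independent of $\mathcal A$. We consider a sequence of such problems, with arbitrary deterministic cones, along which
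$$N\to\infty,\qquad \delta(\mathcal K)/N\to\delta,\qquad m/N\to\alpha,\qquad 0<\delta<\alpha<1 .$$
We write $L=\ker\mathcal A$ and $\ell=N-m$. Define acute angles $\varphi,\psi,\theta$ and constants $\kappa,\nu$ by
$$\delta=\sin^2\varphi,\quad \alpha=\sin^2\psi,\quad \theta=\psi-\varphi,\quad \kappa=\frac{\alpha-\delta}{1-\delta},\quad \nu=\tan\theta\tan\varphi .$$
Then
$$\kappa+\delta(1-\kappa)=\alpha,\qquad \frac\nu\kappa=\frac{\sin2\varphi}{\sin2\varphi+\sin2\psi}<1. \tag{2.1}$$

A sequence is *negligible* if it is $\mathcal O(N^{-C})$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The symbol $o(1)$ denotes a quantity bounded by a deterministic null sequence. By diagonalization, it suffices to prove estimates w.o.p. with each fixed $\varepsilon>0$ in place of $o(1)$. We freely use concentration for Lipschitz functions of Gaussian vectors and random rotations [4].

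One round of alternating projections is the map $T=P_{\mathcal V}P_{\mathcal K}$ on $\mathcal V$. It is a unit gradient step for the convex function $f=\frac12\operatorname{dist}^2(\cdot,\mathcal K)$ on $\mathcal V$, whose gradient is $1$-Lipschitz. For any minimizer $\bar w$, we therefore have the standard estimates
$$f(Tw)\le f(w)-\tfrac12|Tw-w|^2,\qquad |Tw-\bar w|^2\le|w-\bar w|^2-2\big(f(w)-f(\bar w)\big). \tag{2.2}$$

Our conclusions are invariant under dilation of $\mathcal V$, and the law of $\mathcal V$ is rotation invariant. We may thus assume that $\mathcal V=g_0+L$, where $g_0$ is standard Gaussian and $L$ is the range of an independent $N\times\ell$ Gaussian matrix $M$.

Several proofs begin with polyhedral cones. For a face $\Phi$ of such a cone, with span $F$ of dimension $j$, put
$$R_\Phi=\operatorname{ri}\Phi+\operatorname{ri}(\mathcal K^\circ\cap F^\perp).$$
These disjoint open sets cover almost all of $\mathbf E$, and $P_{\mathcal K}=P_F$ on $R_\Phi$. Conditionally on $g\in R_\Phi$, the variable $|P_{\mathcal K}g|^2$ has law $\chi^2_j$. Hence the face selected by $g$ has dimension $(\delta+o(1))N$ w.o.p. An arbitrary cone contains polyhedral cones $\mathcal K_i$ with $P_{\mathcal K_i}\to P_{\mathcal K}$ locally uniformly and $\delta(\mathcal K_i)\to\delta(\mathcal K)$.

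The main difficulty is that the closest pair depends on $L$. We therefore build a model in which the pair is chosen first.

**Definition 2.1** (Planted problem)**.** A *seed* is a random tuple $(g,\xi,\zeta,s,t,\kappa')$ in which $g$ is standard Gaussian, the vectors $\xi,\zeta$ are orthonormal, and
$$P_{\mathcal K}g\in\mathbf R_+\xi,\qquad P_{\mathcal K^\circ}g\in\mathbf R_+\zeta,\qquad (s,t,\kappa')=(\kappa^{-1/2},\kappa^{1/2},\kappa)+o(1).$$
Given the seed, choose a uniformly random $\ell$-dimensional subspace $\Lambda$ of $\mathbf E_0=\{\xi,\zeta\}^\perp$ and a uniformly random unit vector $\eta\in\Lambda$. Set
$$\bar x=sP_{\mathcal K}g,\qquad \bar z=tP_{\mathcal K^\circ}g,\qquad \bar w=\bar x+\bar z,\qquad u=\sqrt{1-\kappa'}\,\xi+\sqrt{\kappa'}\,\eta .$$
The *planted subspace* is $\widetilde{\mathcal V}=\bar w+\widetilde L$, where $\widetilde L=\mathbf Ru\oplus(\Lambda\cap\eta^\perp)$.

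Since $\bar z\perp\widetilde L$, the pair $(\bar w,\bar x)$ is a closest pair of $(\widetilde{\mathcal V},\mathcal K)$, and $\bar z$ is the displacement vector. Both $\bar x$ and $\bar z$ are nonzero w.o.p.

**Proposition 2.2** (Planting)**.** *There are a seed and a negligible sequence $r_N$ such that every Borel set $\mathcal B$ of affine subspaces satisfies*
$$\mathbb P(\mathcal V\in\mathcal B)\le m\,\mathbb P(\widetilde{\mathcal V}\in\mathcal B)^{1/2}+r_N. \tag{2.3}$$
*In particular, a Borel property that holds w.o.p. for $\widetilde{\mathcal V}$ holds w.o.p. for $\mathcal V$.*

*Proof.* **Subspaces.** Fix a subspace $F$ of dimension $1\le j<m$. Almost surely $F\cap L=\{0\}$, and there are unique $x\in F$ and $z\in(F+L)^\perp$ with $x+z\in\mathcal V$. Put
$$\xi=x/|x|,\qquad\zeta=z/|z|,\qquad\kappa'=|P_{L^\perp}\xi|^2 .$$
By invariance under $O(F)\times O(F^\perp)$, the pair $(\xi,\zeta)$ is uniform on the product of the two unit spheres and is independent of $(|x|,|z|,\kappa')$. Define
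$$J=\det(P_FP_{L^\perp}|_F)=\det(P_LP_{F^\perp}|_L),$$
the product of the squared sines of the principal angles between $F$ and $L$.

Given $L$, the two terms in $P_{L^\perp}g_0=P_{L^\perp}x+z$ are independent standard Gaussian vectors in spaces of dimensions $j$ and $m-j$. In particular, $x$ has conditional density
$$(2\pi)^{-j/2}J^{1/2}e^{-|P_{L^\perp}x|^2/2}.$$

Next condition only on $\zeta$. The matrix $M_2=P_{F^\perp}M$ has its columns in $F^\perp\cap\zeta^\perp$, is invariant in law under orthogonal maps of that space, and is independent of $P_FM$. Its Gram matrix is still Wishart with $N-j$ degrees of freedom. The Wishart densities with $N-j$ and $N-j-1$ degrees of freedom have ratio proportional to $\det^{1/2}$. Thus, relative to a Gaussian matrix with columns in $\zeta^\perp$, the density of $M$ is proportional to
$$\det(M_2^*M_2)^{1/2}=J^{1/2}\det(M^*M)^{1/2}.$$
The range and the Gram matrix of a Gaussian matrix are independent. So, given $\zeta$, the density of $L$ relative to a uniform subspace of $\zeta^\perp$ is proportional to $J^{1/2}$.

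Combining the two calculations, the density of $L$ given $(x,z)$ is proportional to $Je^{-\kappa'|x|^2/2}$. A uniform subspace of $\zeta^\perp$, conditioned on $\kappa'$, has the law of $\widetilde L$. Moreover $J=\kappa'J'$, where $J'$ is the Gram determinant of the projections of an orthonormal basis of $F\cap\xi^\perp$ onto $\mathbf E_0\cap\Lambda^\perp$. Hence, given $(x,z,\kappa')$, the law of $L$ has density
$$Z=J'/\mathbb EJ'$$
relative to that of $\widetilde L$.

For uniform $\Lambda$, Gram–Schmidt expresses $J'$ as a product of independent $\mathrm{Beta}(i/2,\ell/2)$ variables, $m-j\le i\le m-2$. A $\mathrm{Beta}(p,q)$ variable $Y$ satisfies $\mathbb EY^2\le(1+1/p)(\mathbb EY)^2$. Therefore
$$\mathbb EZ=1,\qquad \mathbb EZ^2\le\prod_{i=1}^{m-2}\Big(1+\frac2i\Big)\le m^2. \tag{2.4}$$

We also need the sizes of $x$ and $z$. We have already seen that $|z|^2\sim\chi^2_{m-j}$ and $\kappa'|x|^2\sim\chi^2_j$. Write $x+z=g_0+My$. The vector $y$ solves a least squares problem involving only $M_2$ and $P_{F^\perp}g_0$. Thus $|y|^2\sim\chi^2_\ell/\chi^2_{m-j+1}$ by Hotelling's formula [16, Chapter 3], and given $y$, the vector $x$ is Gaussian with covariance $(1+|y|^2)I_F$. If $j/N\to\delta$, it follows that w.o.p.
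$$|x|^2/N=\delta/\kappa+o(1),\qquad |z|^2/N=\alpha-\delta+o(1),\qquad\kappa'=\kappa+o(1). \tag{2.5}$$

**Polyhedral cones.** Apply the above to the span of each face $\Phi$ of dimension $1\le j<m$. If $x+z\in R_\Phi$, then $x+z$ is a strict local minimizer of $f$, and hence its only minimizer. These events are therefore disjoint for different faces. Each depends only on $(\xi,\zeta)$ and has probability $\mathbb P(g\in R_\Phi)$.

Now draw $g$, with the associated directions $\xi,\zeta$. If its face has dimension $1\le j<m$, draw $(a_1,a_2,\kappa')$ independently from the law of $(|x|,|z|,\kappa')$ for that dimension, and put
$$s=a_1/|P_{\mathcal K}g|,\qquad t=a_2/|P_{\mathcal K^\circ}g|.$$
Let $\Omega$ be the event that $1\le j<m$ and that $(s,t,\kappa')$ is within a suitable $o(1)$ of $(\kappa^{-1/2},\kappa^{1/2},\kappa)$. By (2.5), it holds w.o.p. Off $\Omega$, reset the three scalars to these limiting values, and complete $\xi,\zeta$ to an orthonormal pair if one of them is undefined. Summing over faces and applying (2.4) and Cauchy–Schwarz, we get
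$$\mathbb P(\mathcal V\notin\mathcal B)\ge\mathbb E\big[Z\,\mathbf 1_\Omega\mathbf 1_{\widetilde{\mathcal V}\notin\mathcal B}\big]\ge\mathbb P(\Omega)-m\,\mathbb P(\widetilde{\mathcal V}\in\mathcal B)^{1/2}.$$

**Arbitrary cones.** The preceding error terms are uniform over polyhedral cones whose statistical dimension is within one of $\delta(\mathcal K)$. Fix $N$ and take polyhedral approximations $\mathcal K_i$. Their seeds are tight, so a subsequence converges in law to a seed for $\mathcal K$. The planted subspaces converge in law as well. The portmanteau theorem gives (2.3) for closed $\mathcal B$, and inner regularity extends it to Borel sets. $\square$

We next replace the planted subspace by a simpler set. We use Gordon's inequality [13] in the following form, obtained from [21, Theorem II.1(i)]. If $\Sigma$ is a compact set of unit vectors and $B$ is a Gaussian matrix with $p$ rows, then
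$$\mathbb P(\Sigma\cap\ker B\ne\emptyset)\le2\,\mathbb P\Big(\max_{h\in\Sigma}\langle g',h\rangle\ge|g''|\Big), \tag{2.6}$$
where $g'$ and $g''\in\mathbf R^p$ are independent standard Gaussian vectors.

**Lemma 2.3** (Comparison)**.** *Let $\gamma$ be a uniformly random unit vector in $\mathbf E_1=\{\xi,\zeta,\eta\}^\perp$. There is a sequence $\alpha_N\to\alpha$ such that the set*
$$\mathcal C=\{au+h':\ a\in\mathbf R,\ h'\in\mathbf E_1,\ \langle\gamma,h'\rangle^2\ge\alpha_N|h'|^2\}$$
*has the following property. If an open set $O$, determined by the seed, misses $\mathcal C$ w.o.p., then it misses $\widetilde L$ w.o.p.*

*Proof.* Condition on the seed and on $\eta$. We may assume that $O$ misses $\mathbf Ru\subset\mathcal C$. Let $\Sigma$ be the relatively open set of unit vectors $h'\in\mathbf E_1$ such that $au+rh'\in O$ for some $a\in\mathbf R$ and $r>0$. The space $\Lambda\cap\eta^\perp$ is distributed as the kernel of a Gaussian matrix on $\mathbf E_1$ with $m-2$ rows. Apply (2.6) to a compact exhaustion of $\Sigma$, and take $\gamma=g'/|g'|$. Since $|g''|^2/|g'|^2=\alpha+o(1)$ w.o.p., the result follows. $\square$

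## 3 Global linear convergence of alternating projections

We need to control the cone around $\bar x$ at all distances simultaneously. A union bound cannot handle infinitely many scales, so we use a maximal inequality.

**Lemma 3.1** (The cone seen from a Gaussian point)**.** *Let $g,g_1,g_2$ be independent standard Gaussian vectors. Then w.o.p., for all $x\in\mathcal K$ and $p=x-P_{\mathcal K}g$,*
$$\frac{\langle g,p\rangle^2+\langle g_1,p\rangle^2+\langle g_2,p\rangle^2}{N}\le(\delta+o(1))\big(|p|^2-2\langle x,P_{\mathcal K^\circ}g\rangle\big). \tag{3.1}$$
*Moreover, the derivative $P_{\mathcal K}'(g)$, which exists almost surely, has trace $(\delta+o(1))N$ w.o.p.*

*Proof.* Define $\Gamma=N^{-1/2}[g,g_1,g_2]\colon\mathbf R^3\to\mathbf E$ and $U(y)=|P_{\mathcal K}\Gamma y|^2$, so that $\nabla U(y)=2\Gamma^*P_{\mathcal K}\Gamma y$. Put
$$q(y,v,r)=r^{-2}\big(U(y+rv)-U(y)-r\langle\nabla U(y),v\rangle\big).$$
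We claim that for each $\varepsilon\in(0,1)$ and $y\neq0$, w.o.p.
$$\sup_{|v|=1,\ r>0}q(y,v,r)\le\delta+27\varepsilon. \tag{3.2}$$
Our probability bound will be uniform over polyhedral cones of statistical dimension at most $(\delta+\varepsilon/2)N$. By approximation and Fatou's lemma, we may therefore assume that $\mathcal K$ is such a cone.

By homogeneity and rotation invariance, the probability of (3.2) does not depend on $y$. So we may choose $y$ uniformly in the unit ball. W.o.p. $\|\Gamma\|\le2$, and then $\nabla U$ is $8$-Lipschitz. It follows that $q$ is $8$-Lipschitz in $v$, and that $q(y,v,r)=q(y/r,v,1)$ is $16$-Lipschitz in $y/r$. At a cost of $24\varepsilon$, we may restrict to $r\le1/\varepsilon$ and to $v$ in a fixed finite $\varepsilon$-net.

Fix such a $v$ and set $Y(y)=|P'_{\mathcal K}(\Gamma y)\Gamma v|^2$. For fixed $y\neq0$, the variable $NY(y)$ has the law of $|P_{\mathcal K}g|^2$. Indeed, write $\sqrt N\,\Gamma v=a g'+a'g''$, where $a^2+a'^2=1$, $g'=\sqrt N\,\Gamma y/|y|$, and $g''$ is an independent Gaussian vector. Given $g'\in R_\Phi$, the norm of $P_Fg'$ has law $\chi_j$. By rotation invariance of $P_Fg''$, so does the norm of $aP_Fg'+a'P_Fg''$.

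Consequently the function
$$Y_+(y)=\max\{Y(y)-\delta-\varepsilon,0\}\,\mathbf 1_{|y|\le1+1/\varepsilon}$$
has exponentially small expected integral over $\mathbf R^3$. For almost every $y$ in the unit ball and all $r\le1/\varepsilon$, Taylor's formula gives
$$q(y,v,r)=\frac2{r^2}\int_0^r(r-\tau)Y(y+\tau v)\,d\tau\le\delta+\varepsilon+2\sup_{r'>0}\frac1{r'}\int_0^{r'}Y_+(y+\tau v)\,d\tau .$$
Apply the one-sided Hardy–Littlewood inequality on lines parallel to $v$. It shows that the supremum exceeds $\varepsilon$ on a set of volume at most $\varepsilon^{-1}\int Y_+$. Taking expectations proves (3.2).

Now take $y=(1,0,0)$ and $\delta'=\delta+27\varepsilon$. Put $x_0=P_{\mathcal K}\Gamma y$ and $z_0=\Gamma y-x_0$. For $x\in\mathcal K$ and $v\in\mathbf R^3$,
$$2\langle x,\Gamma(y+v)\rangle-|x|^2\le U(y+v)\le|x_0|^2+2\langle x_0,\Gamma v\rangle+\delta'|v|^2 .$$
The choice $v=\Gamma^*(x-x_0)/\delta'$ yields
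$$|\Gamma^*(x-x_0)|^2\le\delta'\big(|x-x_0|^2-2\langle x,z_0\rangle\big).$$
Rescaling by $\sqrt N$ gives (3.1).

Finally, letting $r\downarrow0$ in (3.2) gives $\langle g_1,P'_{\mathcal K}(g)g_1\rangle\le\delta'N$. Concentration in $g_1$ gives the upper bound on the trace. The same bound for $\mathcal K^\circ$ gives the lower one. $\square$

The next lemma supplies the matching obstruction. Define $\angle(L,\mathcal K)\in[0,\pi/2]$ by
$$\cos\angle(L,\mathcal K)=\max\{|P_Lx|:x\in\mathcal K,\ |x|=1\}.$$

**Lemma 3.2** (Angle with a random subspace)**.** *W.o.p. $\angle(L,\mathcal K)\le\theta+o(1)$.*

*Proof.* Suppose first that $\mathcal K$ is a subspace. The squared cosines of its principal angles with $L$ have a limiting distribution with right endpoint $\cos^2\theta$ [23]. Together with concentration, this proves the assertion for subspaces.

By inner approximation, it remains to treat polyhedral cones. Almost surely the angle is less than $\pi/2$. Suppose it is positive, and let a maximizer $x$ lie in the relative interior of the face $\Phi$, with span $F$. A local maximizer of a Rayleigh quotient is global. So $x$ is a leading eigenvector of $P_FP_L|_F$, and $\angle(L,\mathcal K)=\angle(L,F)$. Optimality over $\mathcal K$ also gives
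$$0\neq z:=P_Lx-|P_Lx|^2x\in\mathcal K^\circ\cap F^\perp .$$

For a fixed $F$ with $0<\angle(L,F)<\pi/2$, the leading eigenvalue is almost surely simple. By invariance, the resulting pair $(x,z/|z|)$, given a random common sign, is uniform on the product of spheres and independent of the angle. Therefore
$$\mathbb P\big(\angle(L,\mathcal K)>\theta+\varepsilon\big)\le2\sum_{\Phi\neq\{0\}}\mathbb P(g\in R_\Phi)\,\mathbb P\big(\angle(L,\operatorname{span}\Phi)>\theta+\varepsilon\big).$$
The face selected by $g$ has dimension $(\delta+o(1))N$ w.o.p., so the right side is negligible. $\square$

**Theorem 3.3** (The sharp global error bound)**.** *Under the standing assumptions, w.o.p. the problem is infeasible, a unique point $\bar w\in\mathcal V$ is nearest to $\mathcal K$, and*
$$\inf_{w\in\mathcal V\setminus\{\bar w\}}\frac{\operatorname{dist}^2(w,\mathcal K)-\operatorname{dist}^2(\bar w,\mathcal K)}{|w-\bar w|^2}=\sin^2\theta+o(1).$$
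*Consequently $|T^kw-\bar w|\le(\cos\theta+o(1))^k|w-\bar w|$ for all $w\in\mathcal V$ and all $k$.*

*Proof.* For the lower bound, we work in the planted problem. Realize $\eta,\gamma$ by applying Gram–Schmidt to $\xi,\zeta,g_1,g_2$. Let $W$ be the span of the orthonormal vectors
$$\sqrt\delta\,\xi+\sqrt{1-\delta}\,\zeta,\qquad\eta,\qquad\gamma .$$
W.o.p. they are within $o(1)$ of $g/\sqrt N$, $g_1/\sqrt N$ and $g_2/\sqrt N$, respectively.

Take $h=au+h'\in\mathcal C$. By (2.1),
$$|P_Wh|^2=\big(\delta(1-\kappa')+\kappa'\big)a^2+\langle\gamma,h'\rangle^2\ge(\alpha-o(1))|h|^2. \tag{3.3}$$
Put $x=P_{\mathcal K}(\bar w+h)$, $p=x-\bar x$ and $\beta=-\langle x,\bar z\rangle\ge0$. Then $|p|\le|h|$. Since $\bar z$ is orthogonal to both $h$ and $\bar x$,
$$\operatorname{dist}^2(\bar w+h,\mathcal K)-|\bar z|^2=|h-p|^2+2\beta. \tag{3.4}$$
Applying (3.1) to $x/s$ gives $|P_Wp|^2\le(\delta+o(1))(|p|^2+2\beta/\kappa)$. Because $\nu<\kappa$, this implies
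$$2\beta\ge\nu\cot^2\varphi\,|P_Wp|^2-\nu|P_{W^\perp}p|^2-o(1)|h|^2 .$$

For $c>-1$ we have $|h-p|^2+c|p|^2\ge\frac c{1+c}|h|^2$. Use this on $W$ with $c=\nu\cot^2\varphi$, and on $W^\perp$ with $c=-\nu$. The quantity (3.4) is then at least
$$\sin\theta\Big(\frac{\cos\varphi}{\sin\psi}|P_Wh|^2-\frac{\sin\varphi}{\cos\psi}|P_{W^\perp}h|^2\Big)-o(1)|h|^2 .$$
By (3.3), this is at least $(\sin^2\theta-o(1))|h|^2$. Hence, for each $\varepsilon>0$, the open set
$$\{h:\operatorname{dist}^2(\bar w+h,\mathcal K)<|\bar z|^2+(\sin^2\theta-\varepsilon)|h|^2\}$$
misses $\mathcal C$ w.o.p. Lemma 2.3 and Proposition 2.2 now give infeasibility, uniqueness and the lower bound.

For the upper bound, Lemma 3.2 provides a unit vector $h\in L$ with $\operatorname{dist}(h,\mathcal K)\le\sin\theta+o(1)$. Take $w=\bar w+rh$ and let $r\to\infty$. The last assertion follows from (2.2). $\square$

The growth constant is thus exact for every cone. We do not claim that the resulting global contraction factor $\cos\theta$ is optimal.

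## 4 Curvature and the exact rate of convergence

When $T$ is differentiable at $\bar w$, we define the *local rate*
$$\rho=\|T'(\bar w)\|=\limsup_{w\to\bar w}\frac{|Tw-\bar w|}{|w-\bar w|}.$$
The operator $P'_{\mathcal K}(g)$ is symmetric, with eigenvalues in $[0,1]$. Eigenvalues strictly between $0$ and $1$ correspond to curved directions of the boundary.

**Definition 4.1** (Limiting spectrum)**.** The cones have *limiting spectrum* $\pi$ if w.o.p. the empirical eigenvalue distribution of $P'_{\mathcal K}(g)$ is within $o(1)$ of $\pi$ in the Lévy metric.

By Lemma 3.1, a limiting spectrum has mean $\delta$. Polyhedral cones always have one, supported on $\{0,1\}$. For circular cones of half-angle $\varphi$, all but two eigenvalues equal $\sin^2\varphi+o(1)$ w.o.p., so $\pi$ is the point mass at $\delta$.

For any probability measure $\pi$ on $[0,1]$ with mean $\delta$, define
$$e(y)=\frac{\kappa(1-y)}{y+\kappa(1-y)},\qquad G(\lambda)=\int\frac{d\pi(y)}{\lambda+e(y)},$$
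and
$$\mu(\pi)=\sup\Big\{\frac{\alpha}{G(\lambda)}-\lambda\ :\ \lambda>0,\ \ \lambda G(\lambda)\ge\delta\Big\}. \tag{4.1}$$

**Proposition 4.2** (Curvature gains at most a factor of four)**.** *For every such $\pi$,*
$$\sin^2\theta\le\mu(\pi)\le\frac{(\alpha-\delta)^2}{\alpha(1-\delta)}=\Big(1+\frac{\tan\varphi}{\tan\psi}\Big)^2\sin^2\theta<4\sin^2\theta .$$
*The first inequality is an equality exactly when $\pi$ is supported on $\{0,1\}$. The second is an equality when $\pi$ is a point mass. If $\pi$ is fixed and gives positive mass to $(0,1)$, then $\mu(\pi)/\sin^2\theta\to4$ as $\alpha\downarrow\delta$.*

*Proof.* Put $\lambda_0=\kappa/(1-\kappa)$. The increasing fractional linear function $y\mapsto1/(\lambda+e(y))$ is affine for $\lambda=\lambda_0$ and strictly convex for $0<\lambda<\lambda_0$. Hence $\lambda_0G(\lambda_0)=\alpha$, and
$$\frac1{\lambda+e(\delta)}\le G(\lambda)\le G_0(\lambda):=\frac\delta\lambda+\frac{1-\delta}{1+\lambda}\qquad(0<\lambda<\lambda_0). \tag{4.2}$$
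The second inequality is strict unless $\pi$ is supported on $\{0,1\}$.

Since $\lambda G(\lambda)$ is nondecreasing, the objective in (4.1) is positive only for $\lambda<\lambda_0$. For such an admissible $\lambda$, (2.1) and (4.2) give
$$\frac\alpha G-\lambda\le\kappa\Big(\frac1G-\lambda\Big)\le\kappa e(\delta)=\frac{(\alpha-\delta)^2}{\alpha(1-\delta)} .$$
For a point mass, equality holds at the solution of $\lambda G(\lambda)=\delta$. The trigonometric form follows from $\alpha-\delta=\sin\theta\sin(\psi+\varphi)$.

If $\pi$ is supported on $\{0,1\}$, then $G=G_0$ and every $\lambda>0$ is admissible. Cauchy–Schwarz gives
$$\alpha=(\sin\varphi\cos\theta+\cos\varphi\sin\theta)^2\le G_0(\lambda)(\lambda+\sin^2\theta),$$
with equality at $\lambda_*=\nu/(1-\nu)<\lambda_0$. Thus $\mu(\pi)=\sin^2\theta$.

Now suppose that $\pi$ gives positive mass to $(0,1)$. If $\lambda_*$ is admissible, then (4.2) gives $\mu(\pi)>\sin^2\theta$. Otherwise $\lambda_1G(\lambda_1)=\delta$ for some $\lambda_1>\lambda_*$, and
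$$\mu(\pi)\ge\lambda_1(\alpha/\delta-1)>\alpha/G_0(\lambda_*)-\lambda_*=\sin^2\theta .$$
Finally, fix $\tau\in(0,1)$. As $\alpha\downarrow\delta$,
$$\tau\kappa\,G(\tau\kappa)\to\int\frac{\tau y}{\tau y+1-y}\,d\pi(y)<\delta .$$
So eventually $\lambda_1G(\lambda_1)=\delta$ for some $\lambda_1>\tau\kappa$, which gives
$$\mu(\pi)\ge\tau\frac{(\alpha-\delta)^2}{\delta(1-\delta)}\sim4\tau\sin^2\theta .$$
Letting $\tau\uparrow1$ completes the proof. $\square$

We can now prove the main result.

**Theorem 4.3** (The exact rate of alternating projections)**.** *Under the standing assumptions, w.o.p. $T$ is differentiable at $\bar w$ and*
$$\sin^2\theta-o(1)\le1-\rho\le\frac{(\alpha-\delta)^2}{\alpha(1-\delta)}+o(1).$$
*If the cones have limiting spectrum $\pi$, then w.o.p.*
$$\rho=1-\mu(\pi)+o(1).$$

*Proof.* By Proposition 2.2, we may work in the planted problem. Put $D=P'_{\mathcal K}(g)$. The map $\Theta=sP_{\mathcal K}+tP_{\mathcal K^\circ}$ sends $g$ to $\bar w$, has a Lipschitz inverse, and has the invertible derivative $sD+t(I-D)$ at $g$. Since $P_{\mathcal K^\circ}\circ\Theta=tP_{\mathcal K^\circ}$, the map $P_{\mathcal K^\circ}$ is differentiable at $\bar w$, with derivative
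$$Q=t(I-D)\big(sD+t(I-D)\big)^{-1}=e(D)+o(1).$$
When $\bar x,\bar z\neq0$, we have $Q\xi=0$ and $Q\zeta=\zeta$, so $Q$ preserves $\mathbf E_0$. Moreover,
$$1-\rho=\min\{\langle h,Qh\rangle:h\in\widetilde L,\ |h|=1\}.$$

Condition on any sequence of seed values for which $D$ exists, $\bar x,\bar z\ne0$, and the eigenvalue distribution of $D$ tends to a measure $\pi$ of mean $\delta$. We claim that then $1-\rho=\mu(\pi)+o(1)$ w.o.p.

The claim implies both assertions. Indeed, suppose that one of them fails by $\varepsilon$, with probability at least $N^{-C}$, along a subsequence. By Lemma 3.1, we can select seed values with $\operatorname{tr}D/N\to\delta$ and conditional failure probability at least $N^{-C}/2$. For the second assertion, we can also require convergence to the limiting spectrum. By compactness, the eigenvalue distributions converge along a further subsequence. This contradicts the claim and Proposition 4.2.

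**Lower bound.** Fix $\lambda$ admissible in (4.1), and put $B=[\eta,\gamma]$. By concentration, w.o.p.
$$B^*(\lambda+Q)^{-1}B=G(\lambda)I_2+o(1).$$
Write $h=au+h'\in\mathcal C$ as $a\sqrt{1-\kappa'}\,\xi+v$, where $v=a\sqrt{\kappa'}\,\eta+h'\in\mathbf E_0$. Cauchy–Schwarz gives
$$\kappa'a^2+\alpha_N|h'|^2\le|B^*v|^2\le(G(\lambda)+o(1))\langle v,(\lambda+Q)v\rangle .$$
Using $\lambda G(\lambda)\ge\delta$ and (2.1), we obtain
$$G(\lambda)\langle h,(\lambda+Q)h\rangle\ge\big(\delta(1-\kappa)+\kappa\big)a^2+\alpha|h'|^2-o(1)|h|^2=(\alpha-o(1))|h|^2 .$$
Lemma 2.3 transfers this inequality to $\widetilde L$. Optimizing over $\lambda$ gives $1-\rho\ge\mu(\pi)-o(1)$.

**Upper bound.** Let $H$ be the compression of $Q$ to $\Lambda$, and let $\sigma$ be the image of $\pi$ under $e$. We use the standard law for random compressions [10], [17, Lecture 14], together with concentration. It states that w.o.p. the eigenvalue distribution of $H$ tends to the measure $\tilde\sigma$ determined by
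$$R_{\tilde\sigma}(z)=R_\sigma((1-\alpha)z).$$
Here $R_\sigma(z)+1/z$ is the inverse, for small $z$, of $x\mapsto\int(x-y)^{-1}d\sigma(y)$. For $x$ below the support of $\tilde\sigma$, put
$$S(x)=(1-\alpha)\int\frac{d\tilde\sigma(y)}{y-x},\qquad\lambda(x)=\frac\alpha{S(x)}-x .$$
For large negative $x$, the compression law reads $-\lambda(x)=R_\sigma(-S(x))-1/S(x)$. Equivalently,
$$S(x)=G(\lambda(x)). \tag{4.3}$$

Suppose that for some $x_1>\mu(\pi)$ the event $1-\rho\ge x_1$ has nonnegligible probability. For $h\in\widetilde L$, with $v\in\Lambda$ defined as above,
$$\langle h,Qh\rangle=\langle v,Hv\rangle,\qquad|h|^2=|v|^2+(1/\kappa'-1)\langle\eta,v\rangle^2 .$$
On this event, therefore, $H\succeq x_1I$, and for $0<x<x_1$ we have $H-xI\succeq x(1/\kappa'-1)\eta\eta^*$. The latter is equivalent to
$$x(1/\kappa'-1)\langle\eta,(H-xI)^{-1}\eta\rangle\le1 .$$
Given $H$, the vector $\eta$ is uniform on the unit sphere of $\Lambda$, so this quadratic form concentrates around the normalized trace. Pass to the limit along a subsequence, using $1/\kappa-1=(1-\alpha)/(\alpha-\delta)$. We find that $\tilde\sigma$ is supported in $[x_1,1]$ and that
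$$xS(x)\le\alpha-\delta\qquad\text{for all }x<x_1,$$
the case $x\le0$ being trivial.

Thus $\lambda(x)S(x)=\alpha-xS(x)\ge\delta$. In particular, $\lambda(x)>0$ on $(-\infty,x_1)$, so (4.3) extends analytically to this interval. Every $\lambda(x)$ is then admissible in (4.1), with objective value $x$. Taking $x\in(\mu(\pi),x_1)$ gives a contradiction. $\square$

The constraint in (4.1) comes from the single direction $u$, and records the dependence between the subspace and the closest pair. It cannot be omitted. For a fixed $\pi$ giving positive mass to $(0,1)$, the choice $\lambda=\kappa/2$ has objective value of order $\alpha-\delta$ near the threshold, whereas $\mu(\pi)$ has order $(\alpha-\delta)^2$.

## 5 Typical convergence for SDP, before and after the shift

We now take $\mathcal K=\mathcal S^n_+$, with the trace inner product. Thus $N=n(n+1)/2$ and $\delta=1/2$.

**Corollary 5.1** (Convergence before the shift)**.** *Let $1/2<\alpha<1$. Let $\pi$ be the law of*
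$$\frac{\max\{X,0\}+\max\{Y,0\}}{|X|+|Y|},$$
*where $X,Y$ are independent standard semicircular variables. Then w.o.p. $\rho=1-\mu(\pi)+o(1)$, and*
$$\tfrac12-\sqrt{\alpha(1-\alpha)}<\mu(\pi)\le\frac{(2\alpha-1)^2}{2\alpha}.$$
*As $\alpha\downarrow1/2$, we have $\mu(\pi)\sim(2\alpha-1)^2$. The corresponding quantity for the nonnegative orthant is $\frac12-\sqrt{\alpha(1-\alpha)}\sim\frac14(2\alpha-1)^2$.*

*Proof.* If $g$ is nonsingular with eigenvalues $\lambda_1,\dots,\lambda_n$, the divided difference formula shows that $P'_{\mathcal K}(g)$ has eigenvalues
$$\frac{\max\{\lambda_i,0\}+\max\{\lambda_j,0\}}{|\lambda_i|+|\lambda_j|},\qquad i\le j.$$
By Wigner's law and concentration [4], the limiting spectrum is $\pi$. Apply Theorem 4.3 and Proposition 4.2. $\square$

The shift used in [12] replaces $\mathcal V$ by $\mathcal V'=\bar x+L$, where $\bar x=P_{\mathcal K}\bar w$. It produces a second threshold.

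**Theorem 5.2** (Convergence after the shift)**.** *Let $1/2<\alpha<1$. Then w.o.p. $\mathcal V'\cap\mathcal S^n_+=\{\bar x\}$, the shifted problem has singularity degree one, and its alternating projection iterates $w_k\in\mathcal V'$ behave as follows.*

(1) *If $\alpha<3/4$, then for every $r>0$ there are constants $c,C>0$, depending on $r$ and the instance, such that*
$$\frac c{\sqrt k}\le\sup_{w_0\in\mathcal V',\ |w_0-\bar x|\le r}|w_k-\bar x|\le\frac C{\sqrt k}\qquad\text{for all }k\ge1 .$$

(2) *If $\alpha>3/4$, the iterates converge linearly from every starting point.*

*Proof.* We again work in the planted problem. The matrices $\bar x\succeq0$ and $-\bar z\succeq0$ have complementary ranges, each of dimension $n/2+o(n)$ w.o.p. Let $\mathcal F$ consist of the matrices whose range lies in that of $\bar x$. Let $\mathcal T$ consist of those whose compression to $\ker\bar x$ vanishes. Then
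$$\xi\in\mathcal F\subset\mathcal T\subset\zeta^\perp,\qquad\dim\mathcal F=(\tfrac14+o(1))N,\qquad\dim\mathcal T=(\tfrac34+o(1))N .$$
For $\mathcal M\in\{\mathcal F,\mathcal T\}$, projection onto $\mathbf E_0$ maps $\widetilde L\cap\mathcal M$ bijectively onto $\Lambda\cap\mathcal M$. Since $\Lambda$ is uniform, almost surely
$$\dim(\widetilde L\cap\mathcal M)=\max\{\dim\mathcal M-m+1,\,0\}. \tag{5.1}$$

The matrix $-\bar z$ is orthogonal to $\mathcal V'$ and exposes the face $\mathcal K\cap\mathcal F$, whose relative interior contains $\bar x$. So the singularity degree is one. By (5.1), $\widetilde L\cap\mathcal F=\{0\}$, and hence $\bar x$ is the only feasible point.

Suppose that $\alpha>3/4$, so that $\widetilde L\cap\mathcal T=\{0\}$. The tangent cone to $\mathcal K$ at $\bar x$ consists of the matrices whose compression to $\ker\bar x$ is positive semidefinite. Any such matrix orthogonal to $\bar z$ lies in $\mathcal T$. Thus the tangent cone meets $\widetilde L$ only at the origin. By compactness, there is $c>0$ with $\operatorname{dist}(\bar x+h,\mathcal K)\ge c|h|$ for all $h\in\widetilde L$. Now (2.2) gives linear convergence.

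Suppose that $\alpha<3/4$. Sturm's bound for singularity degree one [20] gives $|w-\bar x|^4\le C_1\operatorname{dist}^2(w,\mathcal K)$ on the ball of radius $r$ about $\bar x$ in $\mathcal V'$. By (2.2), the numbers $\beta_k=|w_k-\bar x|^2$ satisfy $\beta_{k+1}\le\beta_k-\beta_k^2/C_1$. Hence $\beta_k\le C_1/k$.

For the lower bound, (5.1) provides a unit vector $h\in\widetilde L\cap\mathcal T$. A Schur complement shows that $\operatorname{dist}(\bar x+\tau h,\mathcal K)\le C_2\tau^2$ for small $\tau>0$. Start at $w_0=\bar x+\tau h$. The first inequality in (2.2) gives
$$|w_k-w_0|^2\le k\sum_{i<k}|w_{i+1}-w_i|^2\le k\operatorname{dist}^2(w_0,\mathcal K)\le C_2^2k\tau^4 .$$
Choosing $\tau=c'/\sqrt k$ with $c'$ small yields $|w_k-\bar x|\ge\tau/2$. $\square$

For large Gaussian instances with $1/2<\alpha<3/4$, these results explain the observation in [12]. The infeasible problem converges linearly, at a rate independent of the dimension. Making it feasible by the smallest possible translation slows the worst case to order $1/\sqrt k$.
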